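# Risk-Spending Reference Governors for Fault-Tolerant Chance-Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper corrects and strengthens the guarantees of the At Once Reference Governor (AORG) of Hosseinzadeh, Kolmanovsky, Baruah and Sinopoli, for prestabilized linear systems with measured state and independent noise. First, a recursion is given that certifies a constraint tightening in closed loop, without symmetry or Gaussianity. For tightenings whose sets eventually share a ball, the certificate is also necessary if it must cover all update rules and all plants with the same prediction errors. Next, the governor is combined with a detector and a reconfiguration scheme. Consider a mission of $H$ steps with finitely many known modes, a bounded number of mode changes at unknown times, and positive noise densities. Under steady-state admissibility and one-step recoverability conditions, relaxed constraints hold throughout the mission with high probability. The original chance constraint, designed with a probability reserve $\gamma$, holds at all but $O(L\gamma^{-2}\ln H)$ instants, where $L$ is a settling time of the closed loops. No separation between modes is assumed. Two examples show that the original AORG can violate its constraint with probability arbitrarily close to one, and that the order $\gamma^{-2}\ln H$ is unavoidable for controllers that rarely disturb fault-free operation.

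## 1 Introduction

A Reference Governor (RG) protects a prestabilized system by replacing its command with an Auxiliary Reference (AR) whose predicted response is admissible. Under unbounded noise, an admissible AR need not exist at every instant. Stochastic RGs [2,3] therefore replan from the measured state when they can, and otherwise keep the previous plan.

Faults add a second difficulty, because the prediction model can become wrong without notice. Constrained active diagnosis is studied in [4], and reconfiguration through recoverable sets in [5]. Hosseinzadeh et al. [1] combine these ideas through the AORG. They state that chance constraints hold at all times in a fixed mode [1, Sec. 3.2.5], and that relaxed constraints hold over one detection interval when the mode is uncertain [1, Sec. 4.3]. They assume Gaussian noise, well-separated modes, and faults far apart in time.

Replanning at times selected by the noise biases the prediction error. Köhler and Zeilinger [7] identified this gap in the argument used for stochastic RGs, and showed by example that resetting the tightening can fail. The closest positive results are [6,7], which require symmetric tightening sets and centrally convex unimodal noise, and do not reset the margins. Interpolation of the variance is proposed for Gaussian noise in [8]. Indirect feedback [9] and reconditioning [10] take another route: they give up a fixed admissible set for the measured state, and their probability level refers to the initial time. To our knowledge, the tightenings that are safe under replanning have not been characterized.

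The contributions of this paper are: 1) such a characterization, whose sets contain the constant symmetric tightening of [6] for symmetric log-concave noise and strictly improve on it for Gaussian half-space constraints (Theorem 1 and Proposition 3); 2) a geometric tail for the settling time of the AR under constant admissible commands, where [1] states asymptotic and [3] almost sure finite-time convergence (Theorem 2); and 3) a fault-tolerance theorem for a whole mission, with no assumption on mode separation or on the time between faults (Theorem 3). Unlike [1], our detector uses the state, which the control law of [1] already requires. Theorem 3 treats chance constraints only, whereas Theorem 1 also covers expectation constraints.

Section 2 formulates the problem. Section 3 develops the governor, and Section 4 adds detection and reconfiguration. Section 5 analyzes two examples, and Section 6 concludes.

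**Notation.** The symbols $\oplus$ and $\sim$ denote the Minkowski sum and the Pontryagin difference. $\mathcal B_\epsilon$ is the closed ball of radius $\epsilon$ about the origin, and $\Phi$ is the standard normal distribution function. All decision rules are measurable.

## 2 Problem Statement

Consider the system
$$x(t+1)=A_{o,\mu(t)}x(t)+B_{o,\mu(t)}u(t)+\omega(t),\qquad z(t)=F_xx(t)+F_vv(t)+\varsigma(t),\tag{1}$$
with known matrices and unknown mode $\mu(t)\in\{1,\dots,f\}$, $f\ge2$. The state $x(t)\in\mathbb R^n$ is measured, and $x(0)$ is given. All noise vectors are independent and have zero mean. The $\varsigma(t)$ share a known law, and $\omega(t)$ has a known law in each mode. Let $\mathcal F_t$ be generated by $x(0),\dots,x(t)$ and $\varsigma(0),\dots,\varsigma(t-1)$.

The controller maintains a *working mode* $i$ and applies $u=K_ix+G_iv$, where $v$ is the AR. We write $A_i=A_{o,i}+B_{o,i}K_i$ and $B_i=B_{o,i}G_i$, and assume that each $A_i$ is Schur. Mismatched loops may be unstable.

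Constraints take the form
$$\mathbb E[\varphi(z(t))]\ge\beta.\tag{2}$$
For a chance constraint, $\varphi$ is the indicator of a closed convex set $\mathcal Z$, and $\beta\in(0,1)$. For an expectation constraint, $\varphi$ is concave and Lipschitz; an affine $\varphi$ represents one face of a polyhedron. Finitely many constraints are handled by imposing the construction below on each.

**Problem 1.** Generate the AR so that, in a fixed mode, (2) holds in closed loop and the AR reaches a constant admissible command $r$. Under faults, keep $z$ in a relaxed set $\mathcal Z^+\supset\mathcal Z$, and bound the number of instants at which the chance constraint fails.

## 3 Risk-Spending Reference Governor

In this section the mode is fixed and known, and its index is omitted.

### 3.1 Preliminaries

We use the following classical results.

**Proposition 1 ([11]).** Linear images and independent sums of log-concave random vectors are log-concave. If $\xi$ is log-concave and $g$ is a bounded log-concave function, then $m\mapsto\mathbb E[g(m+\xi)]$ is log-concave.

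**Proposition 2 ([12,13]).** A nonnegative supermartingale starting at $1$ ever reaches $\Lambda$ with probability at most $1/\Lambda$. If $X\in[0,1]$, $\mathbb E[X]\le\alpha$ and $\lambda\ge0$, then $\mathbb E[e^{\lambda(X-\alpha)}]\le e^{\lambda^2/8}$.

### 3.2 Formulation and Properties

#### 3.2.1 Valid Tightenings

A *plan* is a sequence of future AR values. An *$N$-governor* executes its plan and replaces it at *update times*. Plans and update times are chosen causally, time $0$ is an update time, and updates are at least $N$ steps apart. A time is *free* if no update occurred in the preceding $N-1$ steps. The AORG with horizon $T$ has $N=T+1$.

Let $\hat z(k|s)$ be the noise-free prediction of $z(s+k)$ from $x(s)$, under the plan in force after the decision at time $s$. A *tightening* is a sequence of nonempty closed sets $\mathcal Z_k$, $k\ge0$. A governor *respects* it if $\hat z(k|s)\in\mathcal Z_k$ for all $k$ at each update time $s$.

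Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_0$ distributed as $\varsigma$ and $\xi_k$ as $F_xA^{k-1}\omega$. The $k$-step prediction error is distributed as $e_k=\xi_0+\dots+\xi_k$. For $k<0$ put $e_k=0$ and $g_k=\varphi$. For $k\ge0$ define
$$\begin{aligned}
h_k(m)&=\mathbb E[g_{k-N}(m+e_k-e_{k-N})],\\
b_k&=\inf_{m\in\mathcal Z_k}h_k(m),\\
g_k(m)&=\min\{b_k,\ \mathbb E[g_{k-1}(m+\xi_k)]\}.
\end{aligned}\tag{3}$$
The tightening is *valid at level $\beta$* if $b_k\ge\beta$ for all $k$. Otherwise the recursion is stopped at the first failure. This is an optimal stopping recursion, in which the minimum selects the worse of updating and holding.

For design, choose numbers $\beta_k\ge\beta$, run (3) with $\beta_k$ in place of $b_k$, and set
$$\mathcal Z_k=\{m:h_k(m)\ge\beta_k\}.\tag{4}$$
We call these *risk-spending sets*, after the error-spending boundaries of sequential testing [14]. They are defined offline, in the dimension of $z$.

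#### 3.2.2 The Admissible Set

Fix nonempty compact convex sets $\mathcal V\subset\mathcal U$. We use plans $(v_0,\dots,v_T)\in\mathcal U^T\times\mathcal V$, continued by $v_T$. Put $x_v=(I-A)^{-1}Bv$ and $\Gamma=F_x(I-A)^{-1}B+F_v$.

**Assumption 1.** There is $\epsilon>0$ such that $\Gamma\mathcal V\oplus\mathcal B_\epsilon\subset\mathcal Z_k$ for all $k$.

Let $O$ be the set of pairs of a state and a plan whose predictions satisfy $\hat z(k)\in\mathcal Z_k$ for all $k$. The argument of [15] gives the following.

**Lemma 1.** Let Assumption 1 hold. For every bounded set of states there is $L\ge1$ such that $\hat z(k)\in\mathcal Z_k$ for all those states, all plans and all $k\ge L$. If $(F_x,A)$ is observable and $\mathcal Z_0,\dots,\mathcal Z_{n-1}$ are bounded, then $O$ is finitely determined.

*Proof.* For $k\ge T$,
$$\hat z(k)-\Gamma v_T=F_xA^{k-T}(\hat x(T)-x_{v_T}),\tag{5}$$
which tends to zero uniformly on bounded sets. In the second case, the first $n$ constraints bound the state. ∎

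#### 3.2.3 Determination of the AR and Infeasibility Handling

Take $N=T+1$, and choose $\eta>0$ such that
$$\eta\,(1+\|(I-A)^{-1}B\|)\sup_k\|F_xA^k\|\le\epsilon .$$
At a free time $t>0$, let $\bar v$ be the last value of the current plan and $d=\|\bar v-r\|$. The governor adopts any plan satisfying
$$(x(t),v_0,\dots,v_T)\in O,\qquad \|v_T-r\|\le\max\{d-\eta,0\},\qquad \|v_j-r\|\le\max\{d,\vartheta\}\ \ \forall j.\tag{6}$$
If there is none, it holds the plan and tries again at the next step.

Here $\vartheta\ge0$ is the permitted probing amplitude, as in [1], and the progress condition is taken from [3]. The choice within (6) is arbitrary, so it may optimize a tracking and detection cost such as that of [1].

#### 3.2.4 Properties

**Theorem 1.**

1. If a tightening is valid at level $\beta$, every $N$-governor respecting it satisfies $\mathbb E[\varphi(z(t))\mid\mathcal F_s]\ge\beta$ for all $t\ge s$, on the event that $s$ is an update time. In particular, (2) holds at all times.
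2. Suppose that a tightening is not valid and that some ball lies in $\mathcal Z_k$ for all large $k$. Then (2) fails for some Schur system with the same error laws $(\xi_k)$ and some $N$-governor that respects the tightening and uses constant plans.
3. The sets (4), if nonempty, form a valid tightening, and every valid tightening is contained term by term in one of this form. The sets (4) are convex for expectation constraints, and for chance constraints with log-concave noise.

*Proof.* 1) Fix $t$, and realize the errors as $\xi_0=\varsigma(t)$ and $\xi_k=F_xA^{k-1}\omega(t-k)$. Then $\xi_0,\dots,\xi_k$ are independent of $\mathcal F_{t-k}$. Put
$$m_k=\hat z(k|t-k),\qquad m_k^-=m_{k+1}+\xi_{k+1},\qquad \Psi_k=\mathbb E[\varphi(z(t))\mid\mathcal F_{t-k}].$$
Thus $m_{-1}^-=z(t)$, and $m_k=m_k^-$ unless $t-k$ is an update time. We prove by induction on $k$:

- $(a_k)$: $\Psi_k\ge h_k(m_k)$ if $t-k$ is an update time;
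- $(f_k)$: $\Psi_k\ge g_k(m_k^-)$ if $t-k>0$ is free.

Statement $(f_{-1})$ is an identity. Suppose that $t-k$ is an update time. If $k<N$, then $z(t)=m_k+e_k$, and $(a_k)$ holds with equality. If $k\ge N$, then $t-k+N$ is free and $m_{k-N}^-=m_k+e_k-e_{k-N}$, so $(f_{k-N})$ gives $(a_k)$.

Now let $t-k$ be free. If the governor updates, $(a_k)$ gives $\Psi_k\ge b_k$. If it holds, the next time is free and $m_{k-1}^-=m_k^-+\xi_k$. Then $(f_{k-1})$ bounds $\Psi_k$ from below by the second entry of the minimum in (3). This proves $(f_k)$. The claim follows from $(a_{t-s})$.

2) Let $t$ be the first index with $b_t<\beta$. Pick $m_t^*\in\mathcal Z_t$ with $h_t(m_t^*)<\beta$, and $\kappa>0$ with $h_t(m_t^*)+t\kappa<\beta$. For $k<t$, pick $m_k^*\in\mathcal Z_k$ with $h_k(m_k^*)\le b_k+\kappa$. Consider, with zero initial conditions and $v=(v^0,\dots,v^M)$,
$$x(s+1)=Ax(s)+\omega(s),\qquad z(s)=F_xx(s)+\sum_{j=0}^Mv^j(s-j)+\varsigma(s).$$
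With the delay line included in the state, this is a Schur system with the same error laws.

A constant plan can assign $\hat z(0|s),\dots,\hat z(M|s)$ arbitrarily, since the equations are triangular. For $k>M$,
$$\hat z(k|s)=\hat z(M|s)+F_x(A^k-A^M)x(s).$$
Given $R$, take $M>t$ large and always place $\hat z(M|s)$ at the center of the common ball. Whenever $\|x(s)\|\le R$ and $s\le t$, there is then an admissible plan with $\hat z(t-s|s)=m_{t-s}^*$.

Let the governor adopt such a plan at time $0$, and at each free time $t-k\le t$ at which $g_k(m_k^-)=b_k$ and $\|x(t-k)\|\le R$. If the last restriction is ignored, the induction of part 1 gives the reverse of $(a_k)$ up to $k\kappa$, and the reverse of $(f_k)$ up to $(k+1)\kappa$. Hence $\mathbb E[\varphi(z(t))]\le h_t(m_t^*)+t\kappa<\beta$.

The restriction matters only if $\max_{s\le t}\|x(s)\|>R$. With or without it, $\|z(t)\|\le\max_k\|m_k^*\|+\sum_{k\le t}\|\xi_k\|$. By dominated convergence, the strict inequality persists for large $R$.

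3) Upper semicontinuity of bounded functions and Lipschitz continuity are preserved by the recursion, so the sets (4) are closed. Apply (3) to them. By induction, the resulting functions dominate those used in the design, and hence $b_k\ge\beta_k$. Conversely, for a valid tightening, the choice $\beta_k=b_k$ reproduces its functions $h_k$, and $\mathcal Z_k\subset\{h_k\ge b_k\}$.

Averaging translates and taking the minimum with a constant preserve concavity. By Proposition 1, they also preserve log-concavity under log-concave noise. In both cases the superlevel sets of $h_k$ are convex. ∎

**Remark 1.** For $N=1$ every time is free, and $(f_{k-1})$ involves only updates after $t-k$. Hence, if the updates after time $s$ respect a tightening that is valid at level $\beta$,
$$\mathbb E[\varphi(z(s+k))\mid\mathcal F_s]\ge\beta\quad\text{on the event }\{\hat z(k|s)\in\mathcal Z_k\},\tag{7}$$
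whether or not $s$ is an update time. Every $N$-governor is also a $1$-governor.

The next result makes the condition explicit.

**Proposition 3.** Consider a chance constraint.

1. If $\mathcal Z_k\subset\mathcal Z\sim\mathcal P_k$ for all $k$, then $b_k\ge\mathbb P(e_j\in\mathcal P_j,\ 0\le j\le k)$.
2. If $N=1$, $\mathcal Z=(-\infty,\bar z]$ and $\mathcal Z_k=(-\infty,\bar z-c_k]$, then $b_k=\mathbb P(e_j\le c_j,\ 0\le j\le k)$.
3. If the noise is symmetric and log-concave, $\mathcal P$ is symmetric and convex, and $\mathcal Z_k=\mathcal Z\sim\mathcal P$, then $b_k\ge\mathbb P(e_k\in\mathcal P)$.

*Proof.* 1) Let $E_k$ be the stated event, taken to be certain for $k<0$. We show that $g_k(m)\ge\mathbb P(m+e_k\in\mathcal Z,\ E_k)$, which is clear for $k<0$. The induction hypothesis gives $h_k(m)\ge\mathbb P(m+e_k\in\mathcal Z,\ E_{k-N})$, so $b_k\ge\mathbb P(E_k)$. The second entry in (3) is at least $\mathbb P(m+e_k\in\mathcal Z,\ E_{k-1})$, which closes the induction.

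2) Take $\mathcal P_k=(-\infty,c_k]$. Suppose that $h_k(m)=\mathbb P(m+e_k\le\bar z,\ E_{k-1})$, as holds for $k=0$. This function is nonincreasing. Thus $b_k=\mathbb P(E_k)$ and
$$g_k(m)=h_k(\max\{m,\bar z-c_k\})=\mathbb P(m+e_k\le\bar z,\ E_k).$$
Averaging over $\xi_{k+1}$ closes the induction.

3) The function $\pi_k(y)=\mathbb P(y+e_k\in\mathcal P)$ is even and log-concave, so it is maximal at $0$. We show that $g_k(m)\ge\pi_k(m-c)$ for every $c\in\mathcal Z\sim\mathcal P$, which is clear for $k<0$. By the induction hypothesis, this bound holds for $h_k$ and for the second entry in (3). Taking $c=m$ gives $b_k\ge\pi_k(0)$, so it holds for $g_k$. ∎

**Remark 2.** Part 3 is the tightening of Hewing and Zeilinger [6]. By Theorem 1, it is contained in risk-spending sets.

For a half-line, part 2 shows that the smallest constant margin for $N=1$ is the $\beta$-quantile of $\sup_ke_k$. Under Gaussian noise, $(e_k)$ is a Brownian motion sampled in $[0,\sigma^2]$, where $\sigma^2>0$ is the stationary output variance. By the reflection principle, the symmetric margin $\sigma\Phi^{-1}((1+\beta)/2)$ is the $\beta$-quantile of the maximum over the whole interval. With positive probability, the path exceeds this level only between two samples, so our margin is strictly smaller. For $A=0$, $\varsigma=0$ and $\beta=0.95$, the margins are $1.645\sigma$ and $1.960\sigma$.

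**Theorem 2.** Let Assumption 1 hold, let $r\in\mathcal V$ be constant, and let $0$ belong to the support of $\omega$. Start (6) from any plan in $\mathcal U^T\times\mathcal V$. Let $t_f$ be the first time from which $\bar v=r$ and $\|v(t)-r\|\le\vartheta$ hold permanently. There are $C$ and $\lambda<1$ such that
$$\mathbb P(t_f>t)\le C(1+\|x(0)\|)\lambda^t .$$

*Proof.* By (6), $J=\lceil\operatorname{diam}\mathcal V/\eta\rceil+1$ updates after time $0$ suffice. Choose a norm with $|Ax|\le\rho|x|$, $\rho<1$. There is $c>0$ such that $\mathbb E[|x(s+l)|\mid\mathcal F_s]\le\rho|x(s)|+c$ for all $l\ge1$. Put $R=2c/(1-\rho)$.

If $\|x-x_{\bar v}\|\le\eta$ at a free time, then (6) is feasible. Indeed, move $\bar v$ toward $r$ by $\min\{\eta,d\}$ to obtain $v'\in\mathcal V$. The constant plan $v'$ has $\|\hat z(k)-\Gamma v'\|=\|F_xA^k(x-x_{v'})\|\le\epsilon$.

Consequently, there are $l>T$ and $p>0$ such that $|x(s)|\le R$ implies an update in $(s,s+l]$ with conditional probability at least $p$. To see this, note that without an earlier update the AR equals $\bar v$ from $s+T$ onward. For large $l$, we then have $\|x(s+l)-x_{\bar v}\|\le\eta$ whenever the $l$ noise vectors are small enough.

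Let $n_j$ count the updates in $(0,jl]$. Put $\theta=p/(4c)$ and $Y_j=2^{-n_j}(1+\theta|x(jl)|)$. With $x=x(jl)$,
$$2^{n_j}\,\mathbb E[Y_{j+1}\mid\mathcal F_{jl}]\le
\begin{cases}1-p/4+\theta\rho|x|,&|x|\le R,\\ 1+\theta\frac{1+\rho}{2}|x|,&|x|>R.\end{cases}$$
Both expressions are at most $\lambda_0(1+\theta|x|)$ for some $\lambda_0<1$. Markov's inequality gives $\mathbb P(t_f>jl)\le\mathbb P(n_j<J)\le2^J\lambda_0^jY_0$. ∎

## 4 Fault Detection and Reconfiguration

We return to (1), with the constraint $\mathbb P(z(t)\in\mathcal Z)\ge\beta$ and a mission $0\le t<H$.

**Assumption 2.** The sequence $\mu(\cdot)$ is deterministic and changes at most $S\ge1$ times, counted from $\mu(-1)=1$. In each mode, $\omega$ has an everywhere positive density.

Choose a reserve $\gamma\in(0,1-\beta)$ and a mission risk $\delta\in(0,\gamma/4]$, and set
$$\Lambda=(f+Sf+2)H/\delta .$$

The scheme runs in stages $q=0,\dots,Sf-1$. Stage $q$ has working mode $i_q$, starts at time $\tau_q$, and ends with an alarm at time $\bar\tau_q$. Times that do not occur are infinite. Initially $\tau_0=0$ and $i_0=1$.

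The design uses two tightenings for each stage $q$ and mode $i$. Both are valid for $N=1$ in mode $i$, and both satisfy Assumption 1 with a set $\mathcal V_i\subset\mathcal U$:

- a tightening $(\mathcal Z_k^i)$ of $\mathcal Z$, at level $\beta+\gamma$;
- a tightening of a compact convex *guard set* $\mathcal Y_{q,i}$ for the output $(x,v)$, at level $1-1/\Lambda$.

Each stage opens with a plan satisfying the guard tightening, and continues with (6), with both tightenings imposed. The plan at time $0$ is assumed to satisfy both. Let $L$ be given by Lemma 1, simultaneously for all tightenings $(\mathcal Z_k^i)$ and all states in the guard sets.

### 4.1 Detection Unit

Let $p_j(s)$ be the noise density of mode $j$, evaluated at $x(s+1)-A_{o,j}x(s)-B_{o,j}u(s)$. The alarm time $\bar\tau_q$ is the first $t$ with $\tau_q<t<H$ at which one of the following holds:

- **(D1)** $\prod_{s=a}^{t-1}p_j(s)/p_{i_q}(s)>\Lambda$ for some mode $j$ and some $\tau_q\le a<t$;
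- **(D2)** the AR proposed by the current governor gives $(x(t),v(t))\notin\mathcal Y_{q,i_q}$.

At an alarm, the proposed AR is discarded. Rule (D1) is a bank of Page's tests [16].

The output $(x,v)$ has $\xi_0=0$, so validity forces the first set of its tightening to lie in the guard set. Together with (D2), this shows that every pair $(x(t),v(t))$ applied in a stage, with $t<H$, lies in that stage's guard set.

Let $\mathbb Q_q$ be the law of a comparison system. It agrees with the true system until $\tau_q$; afterwards the plant is in mode $i_q$ and alarms are ignored. Before $\bar\tau_q$, the two systems apply the same function of the state history. Therefore, for an event $E\subset\{\tau_q\le t\le\bar\tau_q\}$ determined by the states and output noises up to time $t$,
$$\mathbb P(E)=\mathbb E_{\mathbb Q_q}\Big[\mathbf 1_E\prod_{s=\tau_q}^{t-1}\frac{p_{\mu(s)}(s)}{p_{i_q}(s)}\Big].\tag{8}$$

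An alarm is *false* if $\mu(s)=i_q$ for all $\tau_q\le s<\bar\tau_q$. Let $d_{ij}(s)=-\ln\int\sqrt{p_ip_j}$ be the Bhattacharyya distance between the transition laws of modes $i$ and $j$ at $(x(s),u(s))$.

**Lemma 2.**

1. A false alarm occurs with probability at most $(f+Sf)H/\Lambda$.
2. If $\tau_q\le t<\min\{\bar\tau_q,H\}$, the product in (8) is at most $\Lambda^{S+1}$.
3. Let $t<H$ and $\mu(s)=j$ for $a\le s<t$. The probability that one stage with working mode $i$ covers $[a,t]$ while $\sum_{s=a}^{t-1}d_{ij}(s)\ge D$ is at most $\sqrt\Lambda\,e^{-D}$.

*Proof.* 1) For fixed $(a,j)$, the process $\prod_{s=a}^{t-1}p_j(s)/p_{\mu(s)}(s)$ is a nonnegative martingale starting at $1$, whatever the control. A false alarm by (D1) makes one of these $fH$ martingales exceed $\Lambda$. By Proposition 2, this has probability at most $fH/\Lambda$.

On a false alarm by (D2), the product in (8) equals $1$. By Theorem 1 under $\mathbb Q_q$, this event has probability at most $1/\Lambda$ for each of the at most $SfH$ pairs $(q,t)$.

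2) Split $[\tau_q,t)$ into at most $S+1$ intervals $[a,b)$ on which $\mu$ is constant. Each contributes at most $\Lambda$, since (D1) did not hold at time $b$.

3) The product $\prod_{s=a}^{t-1}e^{d_{ij}(s)}\sqrt{p_i(s)/p_j(s)}$ has mean $1$. On the stated event it is at least $e^D/\sqrt\Lambda$, so Markov's inequality applies. ∎

**Remark 3.** Part 3 is a closed-loop counterpart of the detection bound in [1, Sec. 4.1], and shows that informative plans shorten detection. The safety results below do not use it.

### 4.2 Reconfiguration Scheme

The stages are grouped into $S$ consecutive rounds of $f$ stages. Each mode serves as the working mode once per round. The order is otherwise free; for instance, one may select the most likely unused mode. Discarding candidates contradicted by data is the principle of unfalsified control [17].

Following the idea of [5], let the *recoverable set* $\mathcal R_q$ consist of the states from which, for every mode $i$, some plan in $\mathcal U^T\times\mathcal V_i$ satisfies the tightening of $\mathcal Y_{q,i}$.

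At the alarm ending stage $q$, the scheme *aborts* if $q+1=Sf$ or the state is outside $\mathcal R_{q+1}$. The input after an abort is arbitrary. Otherwise, stage $q+1$ starts immediately with such a plan.

**Assumption 3.** For all $q$, $i$ and $(x,v)\in\mathcal Y_{q,i}$,
$$\mathbb P(F_xx+F_vv+\varsigma\notin\mathcal Z^+)\le1/\Lambda .$$
If $q+1<Sf$, then for every mode $j$, with $\omega$ drawn from that mode,
$$\mathbb P\big(A_{o,j}x+B_{o,j}(K_ix+G_iv)+\omega\notin\mathcal R_{q+1}\big)\le1/\Lambda .$$

The mismatched dynamics are thus checked for one step, rather than over a detection interval.

**Lemma 3.** If no alarm is false, there are fewer than $Sf$ alarms.

*Proof.* If $\mu$ were constant during a completed round, the stage using that mode would end in a false alarm. Hence every completed round contains a change.

The first round contains two. Its first alarm requires a change to some $j\ne1$. Without a second change, the later stage using $j$ would end in a false alarm. Completing $S$ rounds therefore requires $S+1$ changes. ∎

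The next result shows that the requirements on the guard sets can be met.

**Proposition 4.** Let the noise be Gaussian, and fix the system, $x(0)$, $S$, $T$, $\mathcal U$, the sets $\mathcal V_i$ and the tightenings $(\mathcal Z^i_k)$. There is $C$, independent of $\Lambda$, such that suitable guard sets exist whenever $\mathcal Z^+\supset\mathcal B_{C\sqrt{\ln\Lambda}}$. For these sets one can take $L\le C\ln\ln\Lambda$.

*Proof.* Put $\ell=\sqrt{\ln\Lambda}$, and note that $\Lambda\ge24$. The variables $\|\omega\|$, $\|\varsigma\|$ and $\sum_{k\ge0}\|A_i^k\omega(k)\|$ are sub-Gaussian, the last by the triangle inequality for the sub-Gaussian norm. Each therefore exceeds $C_1\ell$ with probability at most $1/\Lambda$.

Take $\mathcal Y_{q,i}=\mathcal B_{R_q}\times(\mathcal U\oplus\mathcal B_\epsilon)$, and tighten it by replacing $R_q$ with $R_q-C_1\ell$. This is valid by part 1 of Proposition 3.

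With probability at least $1-1/\Lambda$, a successor of a pair in $\mathcal Y_{q,i}$ has norm at most $C_2(R_q+\ell)$. Since the $A_i$ are Schur, all state predictions from it have norm at most $C_3(R_q+\ell)$. For large $C_4$, the radii $R_0=C_4\ell$ and $R_{q+1}=C_4(R_q+\ell)$ therefore give recoverability, Assumption 1, and guard admissibility of the initial plan.

All radii are $O(\ell)$. This gives the claim on $\mathcal Z^+$ and, by (5), the claim on $L$. ∎

### 4.3 Control Unit

The main theorem uses the fact that a fault which raises no alarm cannot change the law of the trajectory very much. A related principle limits the impact of stealthy attacks [18].

**Theorem 3.** Consider the scheme of this section under Assumptions 1–3, with an initial plan satisfying both tightenings. For every mode sequence allowed by Assumption 2, and every rule for selecting plans in (6), the following hold.

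1. With probability at least $1-\delta$, there is no false alarm, there is no abort, and $z(t)\in\mathcal Z^+$ for all $t<H$.
2. The constraint $\mathbb P(z(t)\in\mathcal Z)\ge\beta$ fails at no more than
$$T_e=4S(S+2)f\,(L+1)\,\gamma^{-2}\ln\Lambda\tag{9}$$
instants $t<H$.
3. Suppose that stage $q$ starts at time $s$ and that $\mu(t)=i_q$ for all $t\ge s$. Then $\mathbb P(z(t)\in\mathcal Z\mid\mathcal F_s)\ge\beta$ for all $t\ge s+L$, and for all $t\ge0$ if $q=0$. If $r\in\mathcal V_{i_q}$ is constant, then $\mathbb P(t_f>s+t\mid\mathcal F_s)\le\delta+C\lambda^t$ for some $C$ and $\lambda<1$.

*Proof.* 1) Until an abort, every pair applied during the mission lies in the current guard set. By Assumption 3, each step then has conditional probability at most $1/\Lambda$ of producing $z(t)\notin\mathcal Z^+$. Outside the last stage, it also has conditional probability at most $1/\Lambda$ of producing an unrecoverable successor. By Lemma 3, any other abort requires a false alarm. With Lemma 2, the total probability is at most $(f+Sf+2)H/\Lambda=\delta$.

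2) Put
$$\alpha=1-\beta-\gamma,\qquad X_t=\mathbf 1\{z(t)\notin\mathcal Z\},\qquad y=\frac{(S+2)\ln\Lambda}{2\gamma}\ge1 .$$
Let $I=\{t<H:\mathbb E[X_t]>1-\beta\}$, which is a deterministic set. Split it into residue classes modulo $L+1$. At most $\min\{L+1,H\}$ classes are nonempty. Fix one class $I'$ and one stage $q$.

Let $J_t$ indicate that $\tau_q\le t-L$ and that the pair applied at $t-L$ lies in $\mathcal Y_{q,i_q}$. Under $\mathbb Q_q$, the event $J_t=1$ implies $\hat z(L|t-L)\in\mathcal Z_L^{i_q}$, by the choice of $L$. Hence (7) gives
$$\mathbb E_{\mathbb Q_q}[X_t\mid\mathcal F_{t-L}]\le\alpha\quad\text{on }\{J_t=1\}.$$
Define
$$W_t=\sum_{s\in I',\,s\le t}J_s\,(X_s-\alpha-\gamma/4).$$
For $t\in I'$ with $t\ge L$, both $J_t$ and the earlier terms are $\mathcal F_{t-L}$-measurable. By Proposition 2 with $\lambda=2\gamma$, the process $e^{2\gamma W_t}$ is a $\mathbb Q_q$-supermartingale along $I'$. Thus
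$$\mathbb Q_q(W_t\ge y\text{ for some }t)\le e^{-2\gamma y}=\Lambda^{-(S+2)} .$$

For each $t\in I'$, apply (8) and part 2 of Lemma 2 to the event that $W$ first reaches $y$ at $t$ and that $t<\bar\tau_q$. These events are disjoint, so summing gives
$$\mathbb P(W\text{ reaches }y\text{ during stage }q)\le\Lambda^{S+1}\Lambda^{-(S+2)}=1/\Lambda .$$
The union over all stages and classes has probability at most $SfH/\Lambda\le\delta$.

By part 1, with probability at least $1-2\delta$ there is no abort and no such crossing. On this event the stages cover the mission, and $J_t=1$ in each stage except at its first $L$ instants. Therefore
$$\sum_{t\in I}X_t\le(\alpha+\gamma/4)|I|+Sf\big(L+(L+1)y\big).$$
On the complement, the sum is at most $|I|$. Taking expectations and using $2\delta\le\gamma/2$ yields
$$(1-\beta)|I|\le\sum_{t\in I}\mathbb E[X_t]\le(1-\beta-\gamma/4)|I|+2Sf(L+1)y .$$
Hence $|I|\le8Sf(L+1)y/\gamma=T_e$.

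3) Any further alarm is false. The proof of part 1 of Lemma 2, conditional on $\mathcal F_s$, bounds its probability by $\delta$. Until that alarm, the system coincides with the comparison system of $\mathbb Q_q$.

For the comparison system, (7) gives level $\beta+\gamma$ at the stated times. This uses the choice of $L$ or, for $q=0$, admissibility of the initial plan. Theorem 2 gives the settling bound, with a uniform constant because the guard sets are bounded. Transferring these bounds costs at most $\delta\le\gamma$. ∎

**Remark 4.** For fixed $\gamma$ and $\delta$, Proposition 4 gives $T_e=O(\ln H\ln\ln H)$ under Gaussian noise. The bound applies even if a fault is never detected. The exceptional instants need not be consecutive.

## 5 Analytical Case Studies

### 5.1 Failure of the Original Tightening

The AORG tightens each prediction by its own confidence region. Failures of such tightenings in predictive control were observed numerically in [6,7]. We show that, for the AORG itself, no positive probability level survives in general.

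**Proposition 5.** Let $T\ge1$ and $\beta,\kappa\in(0,1)$. There is a fault-free, observable, Schur system with Gaussian noise, an admissible initial condition, and a constant steady-state admissible command for which the AORG of [1] gives $\mathbb P(z(t^*)\in\mathcal Z)<\kappa$ at some time $t^*$.

*Proof.* Let $w(t)$ be independent standard normal scalars, and consider
$$x_1^+=x_2+v+w,\qquad x_j^+=x_{j+1}+w\quad(2\le j\le n),\qquad x_{n+1}\equiv0,\qquad z=x_1 .$$
Take $x(0)=(0,\dots,0,3R)$, $v(-1)=0$ and $r=2R$. Use $\mathcal Z=[-4R,4R]$ for both constraints of [1]. With $t^*=n-1$,
$$z(t)=v(t-1)+3R\,\mathbf 1\{t=t^*\}+\sum_{j=\max\{0,t-n\}}^{t-1}w(j).$$
The $k$-step margin is $c\sqrt{\min\{k,n\}}$, where $c$ depends only on $\beta$. The AORG keeps the AR nondecreasing in $[0,2R]$; we take it to hold the AR whenever its optimization is infeasible.

Let $E$ be the event $\sum_{j<t^*}|w(j)|+c\sqrt n+\epsilon\le R/2$, where $\epsilon$ is the steady-state margin of [1]. On $E$, at a time $s\le t^*-T-1$, the only constraint that can bind is
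$$v_T\le a_s:=R-\sum_{j<s}w(j)-c\sqrt{t^*-s},\qquad a_s\in[R/2,3R/2].$$
In particular, the initial condition is admissible for large $R$.

Suppose that the AORG tests feasibility at such a time $s$. Either $v(s-1)>a_s$, or the constant plan is feasible and the optimizer returns $v_T=a_s$, since otherwise its last gain could be increased. In both cases $v(t^*-1)\ge a_s$. (If the margins are indexed from the end of the planning interval, as the formulas of [1] can be read, $a_s$ increases by at most $c\sqrt n$ and the inequality persists.)

Writing $k=t^*-s$ and $e_k=\sum_{j=s}^{t^*-1}w(j)$, we obtain $z(t^*)-4R\ge e_k-c\sqrt k$. Every $T+1$ consecutive instants contain a feasibility test. Thus, on $E$,
$$z(t^*)-4R\ge Y_n:=\max_{T+1\le k\le t^*-T}\ \min_{0\le j\le T}\big(e_{k+j}-c\sqrt{k+j}\big).$$
For a standard Gaussian random walk, almost surely $\limsup_k e_k/\sqrt k=\infty$ and the increments are $o(\sqrt k)$. Hence $\mathbb P(Y_n>0)\to1$. Choose $n$ with $\mathbb P(Y_n\le0)<\kappa/2$, and then $R$ with $\mathbb P(E^c)<\kappa/2$. ∎

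### 5.2 Sharpness of the Number of Exceptional Instants

Fix $\beta\in(1/2,1)$ and $0<\gamma<(1-\beta)/2$. Consider
$$x^+=B_{o,\mu}u+\omega,\qquad z=x,\qquad x(0)=1,\qquad\omega\sim\mathcal N(0,1),$$
with $B_{o,1}=1$, $B_{o,2}=1+\theta$, and
$$\theta=\Phi^{-1}(\beta+2\gamma)-\Phi^{-1}(\beta-\gamma),\qquad\mathcal Z=(-\infty,\,1+\Phi^{-1}(\beta+2\gamma)].$$
Take $K_i=0$, $G_i=1/B_{o,i}$, $r=1$, $\mathcal U=\mathcal V_i=\{1\}$, $S=1$, and $\mathcal Z^+$ as in Proposition 4.

By Proposition 3, the margins $c_0=0$ and $c_k=\Phi^{-1}(\beta+\gamma)$, $k\ge1$, are valid at level $\beta+\gamma$. Here $L=1$, so (9) gives $T_e=48\gamma^{-2}\ln(6H/\delta)$. Without a fault, our scheme applies $u\equiv1$ with probability at least $1-\delta$. The following lower bound adapts the change-of-measure argument of Lai [19].

**Proposition 6.** Let $\delta\le\gamma/4$, and let $H$ be large enough in terms of $\beta$ and $\gamma$. Consider any causal controller that, without a fault, applies $u(t)=1$ for all $t<H$ with probability at least $1-\delta$. For some fault time, $\mathbb P(z(t)\in\mathcal Z)<\beta$ at no fewer than $D=\lfloor\ln H/(2\theta^2)\rfloor$ instants $t<H$.

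*Proof.* Let $\tau$ be the first time at which $u\ne1$. Among $M=\lfloor(H-1)/D\rfloor$ disjoint blocks $[\nu,\nu+D)\subset[0,H-1)$, one contains $\tau$ with fault-free probability at most $1/M$. Place the fault at its first instant $\nu$. By causality, $\mathbb P(\tau<\nu)\le\delta$.

The event $\{\nu\le\tau<\nu+D\}$ is determined by the trajectory generated by $u\equiv1$. The fault shifts at most $D$ of the relevant Gaussian coordinates by $\theta$. The likelihood ratio therefore has second moment at most $e^{D\theta^2}\le\sqrt H$. By the Cauchy–Schwarz inequality, for large $H$,
$$\mathbb P(\nu\le\tau<\nu+D)\le(\sqrt H/M)^{1/2}<\gamma/2 .$$
For $\nu<t\le\nu+D$, it follows that
$$\mathbb P(z(t)\in\mathcal Z)\le\mathbb P(1+\theta+\omega\in\mathcal Z)+\mathbb P(\tau<\nu+D)\le\beta-\gamma+\tfrac34\gamma<\beta .\qquad∎$$

For fixed $\beta$, $\theta$ is of order $\gamma$ as $\gamma\to0$. In this family, the upper and lower bounds are therefore both of order $\gamma^{-2}\ln H$ for long missions.

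## 6 Conclusion

This paper characterized the tightenings that are safe under replanning from the measured state, uniformly over update rules and over plants with the same prediction errors. Combined with a likelihood test and a one-step recoverability condition, the resulting governor tolerates a bounded number of mode changes at arbitrary times, whether or not they are detected. Its bound on the number of exceptional instants has the optimal dependence on the mission length and the reserve, apart from the settling factor $L$, in the sense of Proposition 6.

The constants have not been optimized, and the guard radii in Proposition 4 can grow exponentially with $Sf$. Output feedback and expectation constraints across reconfigurations are left for future work.

## References

[1] M. Hosseinzadeh, I. Kolmanovsky, S. Baruah, and B. Sinopoli, "Reference governor-based fault-tolerant constrained control," arXiv:2107.08457, 2021.

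[2] U. Kalabić, N. Li, C. Vermillion, and I. Kolmanovsky, "Reference governors for chance-constrained systems," *Automatica*, 2019.

[3] N. Li, A. Girard, and I. Kolmanovsky, "Chance-constrained controller state and reference governor," arXiv:2010.01710, 2020.

[4] I. Punčochář, J. Široký, and M. Šimandl, "Constrained active fault detection and control," *IEEE Trans. Automatic Control*, 2015.

[5] H. Li, I. Kolmanovsky, and A. Girard, "A failure mode reconfiguration strategy based on constraint admissible and recoverable sets," *American Control Conference*, 2021.

[6] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," *IEEE Conference on Decision and Control*, 2018.

[7] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," extended version, arXiv:2203.01073, 2022.

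[8] H. Schlüter and F. Allgöwer, "Stochastic model predictive control using initial state and variance interpolation," arXiv:2304.07122, 2023.

[9] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, 2020.

[10] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

[11] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[12] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[14] K. K. G. Lan and D. L. DeMets, "Discrete sequential boundaries for clinical trials," *Biometrika*, 1983.

[15] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: the theory and application of maximal output admissible sets," *IEEE Trans. Automatic Control*, 1991.

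[16] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[17] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Automatic Control*, 1997.

[18] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: detectability and performance tradeoffs," *Automatica*, 2017.

[19] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Information Theory*, 1998.
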